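\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\rsc}{\rho_{\rm sc}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A mobility edge for random stochastic matrices from chiral symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvectors of the stochastic matrices $M_{ij}=|U_{ij}|^2$, where $U$ is uniformly distributed on a chiral symmetric space (AIII, BDI or CII) of large size $N$ and asymmetry $\alpha$. For fixed $0<|\alpha|<1$ we prove that the spectrum has a mobility edge, and we locate it to leading order. Inside it, all eigenvector components are polynomially small. Outside it, a typical eigenvector is localized on one state (one pair of states for CII). There are $N^{1/2+o(1)}$ localized eigenvectors, and the second eigenvalue has Gumbel fluctuations. When $\alpha$ tends to zero, localization appears at the sharp threshold $|\alpha|\sim(8\log N)^{-1/2}$. We also identify the eigenvalue densities observed numerically by Oliveira and Novaes.
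\end{abstract}

\onehalfspacing
\section{Introduction}

A reversible Markov chain approaches equilibrium through the eigenvectors of its transition matrix. The eigenvalue of a mode says how fast it decays, and the eigenvector says on which states the memory of the initial condition is kept. A slow mode may involve the whole chain, or it may come from a single state that is hard to leave.

Transition matrices of the form $M_{ij}=|U_{ij}|^2$, with $U$ a random unitary matrix, have been studied in connection with quantum graphs \cite{tanner,greg,zycz}. Oliveira and Novaes \cite{ON} drew $U$ from compact symmetric spaces, which makes the chain reversible. In their three chiral ensembles, $U$ is a random reflection with $a$ eigenvalues $+1$ and $b$ eigenvalues $-1$, and there is a free parameter $\alpha=(a-b)/N$, where $N=a+b$. They computed low moments of the spectrum. Their simulations showed a semicircle at $\alpha=0$ and unidentified densities otherwise.

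We ask where the relaxation modes of these chiral chains live. One might expect all of them to be extended: the states are exchangeable, all jump probabilities are of order $1/N$, and every holding probability $M_{ii}$ tends to $\alpha^2$. This expectation is wrong. For fixed $0<\alpha<1$ the non-trivial eigenvalues extend to a distance
\be 4\alpha\sqrt{\frac{(1-\alpha^2)\log N}{\beta N}}\ee
from $\alpha^2$, to leading order, where $\beta$ is the Dyson index. The eigenvectors change from extended to localized at $1/\sqrt2$ times this distance. We also follow the transition as $\alpha\to0$. If $8\alpha^2\log N\to\theta^2$, there is no localized mode for $\theta<1$, there are $N^{1-1/\theta^2+o(1)}$ for $1<\theta<\sqrt2$, and there are $N^{1/2+o(1)}$ for larger $\theta$. Throughout, $|\alpha|$ stays bounded away from $1$.

The closest earlier results concern matrices built from independent entries. The Laplacian of a Wigner matrix has as its limiting density the free convolution of a semicircle and a Gaussian \cite{BDJ}. Its bulk was studied by Huang and Landon \cite{HL}, and Campbell, Luh and O'Rourke proved Poisson statistics for any fixed number of its extreme eigenvalues \cite{CLO1,CLO2}. Lee and Schnelli found partially localized extreme eigenvectors for Wigner matrices with a bounded random potential \cite{LS}. Related transitions occur in critical Erd\H{o}s--R\'enyi graphs \cite{ADK} and in Rosenzweig--Porter models \cite{KKCA,vSW,CEH}. For dependent entries, Speicher and Wendel \cite{SW} obtained the limiting density of entrywise functions of orthogonally invariant matrices. They set the diagonal to zero, and the diagonal is what drives the effects found here. We know of no earlier result on the eigenvectors or extreme eigenvalues of the chiral stochastic ensembles with $\alpha\neq0$.

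The ensembles are defined in Section 2 and the results are stated in Section 3. The main difficulty is that the entries of $M$ are tied together by $U^2=I$. In Section 4 we use the geometry of the symmetric space to make the diagonal, or any one row, independent. The error is of the size of a single off-diagonal entry. This is also the level spacing at the mobility edge, which is why we can approach that edge from both sides.

Extended modes are treated in Section 5. In Section 6 we use the Laplace--Beltrami operator to exclude outliers that do not come from the diagonal. Localized modes are treated in Section 7, and we conclude in Section 8.

\section{Chiral stochastic ensembles}

Let $\FF$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $\beta=1,2,4$. These correspond to the classes BDI, AIII and CII. Let $\G$ be the set of matrices $U=V(I_a\oplus-I_b)V^*$, with $V$ unitary over $\FF$, and give it the measure induced by Haar measure. Exchanging $a$ and $b$ does not change the law of $M$, so we assume from now on that
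\be 0\le\alpha=\frac{a-b}{N}\le\alpha_0<1.\ee
Here $\alpha_0$ is fixed and $\alpha$ may depend on $N$.

For $\beta=1,2$ the stochastic matrix is $M_{ij}=|U_{ij}|^2$. For $\beta=4$ write $U_{ij}=z_{ij}+w_{ij}\mathbf j$ with $z,w$ complex. The matrix $M$ of \cite{ON} then consists of the squared moduli of the $2N\times2N$ matrix $\left(\begin{smallmatrix}z&w\\-\bar w&\bar z\end{smallmatrix}\right)$. On vectors $(v,\pm v)$ it acts as the $N\times N$ matrix $|z_{ij}|^2\pm|w_{ij}|^2$. We call these its even and odd blocks, and a `state' $i$ then means the pair $\{i,i+N\}$. For $\beta=1,2$ there is only an even block, $M$ itself.

All four blocks can be treated together. For an even block let $\chi=1$ and $\tau(q)=q$. For the odd block let $\chi=0$ and $\tau(q)=\qi q\qi^{-1}$. The block is then $Q(U)$, where the quadratic form $Q(q)=\re(\bar q\,\tau(q))$ is applied to each entry. Put
\be s^2=1-\alpha^2,\quad \sigma=s^2\sqrt{\frac{2}{\beta N}},\quad \kappa=\frac{2\alpha}{s},\quad \ell=\sqrt{2\log N},\quad \theta=\kappa\ell.\ee
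With $\e=N^{-1/2}(1,\dots,1)^T$, define
\be H=\sigma^{-1}\left(Q(U)-\alpha^2I-\chi s^2\e\e^T\right).\ee
In an even block $H\e=0$, so the Perron--Frobenius eigenvalue has been moved to the origin. Every other eigenvalue $E$ of $H$ gives the eigenvalue $\alpha^2+\sigma E$ of the block, with the same eigenvector. We order the eigenvalues of $H$ as $E_1\ge\dots\ge E_N$. All eigenvectors are real unit vectors.

\section{Main results}

The results hold for each of the four blocks, as $N\to\infty$. `With high probability' means with probability tending to one. Let $\rsc$ be the semicircle law on $[-2,2]$, and let
\be F(x)=x+1/x\quad(x\ge1),\qquad F(x)=2\quad(0\le x\le1).\ee

We begin with the density and the extent of the spectrum.

\begin{theorem}\label{density}
If $\kappa\to\kappa_\infty$, the empirical eigenvalue distribution of $H$ converges weakly, in probability, to the free convolution of $\rsc$ with the centered Gaussian law of variance $\kappa_\infty^2$.
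\end{theorem}

These are the densities in Figure 4 of \cite{ON}. As a check, the second and fourth moments of this law are $1+\kappa^2$ and $2(1+\kappa^2)^2+\kappa^4$. Multiplied by $s^4$ and $s^8$, they become $(1-\alpha^2)(1+3\alpha^2)$ and $2(1-\alpha^2)^2(1+6\alpha^2+17\alpha^4)$. These are the leading coefficients found in \cite{ON} for AIII using Weingarten functions.

\begin{theorem}\label{edge}
The ratios $E_1/F(\theta)$ and $-E_N/F(\theta)$ tend to $1$ in probability.
\end{theorem}

The next two theorems describe the two phases.

\begin{theorem}\label{extended}
Fix $0<y<1/\sqrt2$ and $\delta>0$. With high probability, every eigenvector $v$ whose eigenvalue obeys $|E|\le F(y\theta)-\delta$ satisfies
\be \|v\|_\infty^2\le N^{y^2-1/2+\delta}.\ee
If $\limsup\theta<1$, then with high probability every eigenvector satisfies $\|v\|_\infty^2\le N^{-1/2+\delta}$.
\end{theorem}

Let $i_k$ be the state with the $k$th largest holding probability, and put
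\be \gamma=\min\{1/2,\,1-\theta^{-2}\},\qquad \theta_k=\kappa\sqrt{2\log(N/k)}.\ee

\begin{theorem}\label{localized}
Assume $\liminf\theta>1$. Fix $\delta>0$ and a deterministic sequence $1\le k\le N^{\gamma-\delta}$.

(a) With high probability $E_k$ is simple, $E_k=(1+o(1))F(\theta_k)$, and its eigenvector satisfies
\be v_{i_k}^2=1-\theta_k^{-2}+o(1),\qquad \max_{j\ne i_k}|v_j|=O(N^{-\delta/8}).\ee

(b) For fixed $p$, the rescaled gaps
\be \frac{j\,\theta_k}{\kappa^2(1-\theta_k^{-2})}\,(E_j-E_{j+1}),\qquad j=k,\dots,k+p,\ee
converge in law to independent exponential variables of mean $1$.

(c) For fixed $p$, the variables
\be \frac{2\log N}{\theta-\theta^{-1}}\left(E_j-\theta-\theta^{-1}\right)+\frac12\log(4\pi\log N)-\frac1{\theta^2-1},\qquad j=1,\dots,p,\ee
converge in law to the $p$ largest points of a Poisson process of intensity $e^{-x}dx$.

(d) For CII, with high probability the $k$th eigenvalues of $H$ in the even and odd blocks differ by $O(N^{-1/2+\delta/6})$.

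The same statements hold for $-H$, with the holding probabilities ordered from the smallest.
\end{theorem}

By (c), the second eigenvalue of $M$ has Gumbel fluctuations. The splitting in (d) is smaller than the gaps in (b) by a power of $N$, so for CII the localized eigenvalues come in doublets. For fixed $\alpha>0$ we have $\theta_k\to\infty$, and the state $i_k$ carries asymptotically all the weight of the $k$th mode.

As $y\to1/\sqrt2$ and $\delta\to0$, the ranges covered by Theorems \ref{extended} and \ref{localized} meet, to leading order, at
\be |E|=F(\theta/\sqrt2).\ee
This is the mobility edge. Localization is asserted for each given index $k$, and not for all indices at once, since a few modes may resonate with their neighbors. This is enough to count the localized modes.

\begin{corollary}\label{count}
Count the vectors with $\|v\|_\infty\ge1/\log N$ in an orthonormal eigenbasis of $H$. With high probability this number is $0$ if $\limsup\theta<1$, and it is $N^{\gamma+o(1)}$ if $\liminf\theta>1$.
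\end{corollary}

\section{Geometric Preliminaries}

An event holds with overwhelming probability if its complement has probability $O(N^{-p})$ for every $p$. We write $A\prec B$, or $A=O_\prec(B)$, if for each $\epsilon>0$ we have $|A|\le N^\epsilon B$ with overwhelming probability. For matrices this refers to the operator norm $\|\cdot\|$. The Hilbert--Schmidt norm is $\|\cdot\|_\HS$. Constants $c,C>0$ may depend on the fixed parameters. It is enough to prove our statements along subsequences, so we may assume that $\theta\to\theta_\infty\in[0,\infty]$.

We shall use three standard facts.

First, let $h\in\mathbb R^{N-1}$ have independent centered entries of variance $1/N$, with each moment of $\sqrt Nh_j$ bounded. Then, for a deterministic vector $w$ and matrix $A$ \cite{EY},
\be\label{LD} w^Th\prec N^{-1/2}\|w\|,\qquad h^TAh-N^{-1}\tr A\prec N^{-1}\|A\|_\HS.\ee

Second, a chi-square variable with $n$ degrees of freedom can be coupled to a standard Gaussian $g$ so that it differs from $n+\sqrt{2n}\,g$ by more than $C\log n+t$ with probability at most $Ce^{-ct}$ \cite{KMT}.

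Third, if $f:\G\to\mathbb R$ is $L$-Lipschitz for $\|\cdot\|_\HS$, then
\be\label{conc} \mathbb P(|f-\E f|>t)\le2e^{-cNt^2/L^2}.\ee
This follows from the same inequality on the special orthogonal, special unitary and symplectic groups \cite{meckesbook}, since $V\mapsto U$ is $2$-Lipschitz.

We write $H=D+W$, where $D={\rm diag}(d_1,\dots,d_N)$ is the diagonal of $H$.

\subsection{Removing one state}

\begin{lemma}\label{split}
We can write
\be\label{block} U=\begin{pmatrix}u&\sqrt{1-u^2}\,x^*\\ \sqrt{1-u^2}\,x&U_0-uxx^*\end{pmatrix},\ee
where $u$ is independent of $(x,U_0)$ and $x$ is a uniform unit vector in $\FF^{N-1}$. Given $x$, the matrix $U_0$ annihilates $x$ and is a uniform reflection of signature $(a-1,b-1)$ on $x^\perp$. Moreover $\E u=\alpha$, and $u$ can be coupled to a standard Gaussian $g$ so that
\be\label{ug} u=\alpha+s\sqrt{2/(\beta N)}\,g+O_\prec(N^{-1}).\ee
\end{lemma}

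\begin{proof}
Equation (\ref{block}) defines $u$, $x$ and $U_0$. The relation $U^2=I$ gives $U_0x=0$ and $U_0^2=I-xx^*$, and $\tr U_0=a-b$. The set of such pairs $(x,U_0)$ does not depend on $u$. Conjugation by unitary matrices $1\oplus R$ fixes $u$ and acts transitively on this set. So the conditional law of $(x,U_0)$ given $u$ is the invariant one.

A row of $V$ is a uniform unit vector. Hence $u$ has the law of $(Y-Y')/(Y+Y')$, where $Y$ and $Y'$ are independent chi-square variables with $\beta a$ and $\beta b$ degrees of freedom. Its mean is $\alpha$. The second fact above and a Taylor expansion give (\ref{ug}).
\end{proof}

In particular $U_{ij}-\alpha\delta_{ij}\prec N^{-1/2}$ and $W_{ij}\prec N^{-1/2}$.

\subsection{The diagonal}

\begin{lemma}\label{diag}
The matrix $U$ can be coupled to independent standard Gaussians $g_1,\dots,g_N$ so that $\max_j|d_j-\kappa g_j|\prec N^{-1/2}$.
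\end{lemma}

\begin{proof}
We resample the diagonal entries one at a time. Let $U^{0}$ be uniform on $\G$, and let $u_1',\dots,u_N'$ be independent copies of $u$, independent of $U^0$. Decompose $U^{k-1}$ as in (\ref{block}), but at the state $k$, into $(u_k,x^k,U_0^k)$. Let $U^k$ be the matrix built from $(u_k',x^k,U_0^k)$. By Lemma \ref{split} each $U^k$ is uniform, and
\be U^N_{jj}=u_j'-\sum_{k>j}(u_k'-\alpha)|x^k_j|^2+\sum_{k>j}(u_k-\alpha)|x^k_j|^2.\ee

The first sum is a martingale for increasing $k$. The second is a martingale for decreasing $k$. Indeed, $u_k$ is independent of $(U^k,u'_{k+1},\dots,u_N')$, and these variables determine $x^k$ and all terms with larger index. (This is a discrete version of the forward--backward decomposition of Lyons and Zheng \cite{LZ}.)

Each term has $L^p$ norm $O(N^{-3/2+\epsilon})$ for all $p$ and $\epsilon$. By Burkholder's inequality, both sums are $O_\prec(N^{-1})$. Take $U=U^N$, apply (\ref{ug}) to each $u_j'$, and use $d_j=(U_{jj}^2-\alpha^2-\chi s^2/N)/\sigma$.
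\end{proof}

\subsection{The rows}

Let $Y$ be a random real symmetric $N\times N$ matrix whose law is invariant under permutations of the states. We call it \emph{decoupled} if it can be coupled to a matrix
\be \tilde Y=\begin{pmatrix}Y_{11}&h^T\\h&\hat Y\end{pmatrix}\quad\text{with}\quad \|Y-\tilde Y\|\prec N^{-1/2},\ee
where $h$ is as in (\ref{LD}) and is independent of the symmetric matrix $\hat Y$.

We need two further matrices. Let $B$ be $U$ with its diagonal set to zero, and let $\Pi=I-\chi\e\e^T$. For deterministic $t$, put
\be H_t=W+\min(D,t),\qquad X=\sigma^{-1}\Pi\,Q(B)\,\Pi.\ee
In an even block $W\e=-D\e$, and $\e^TD\e\prec N^{-1/2}$ by Lemma \ref{diag}. Since $Q(B)=\sigma W+\chi s^2(\e\e^T-I/N)$, it follows that
\be\label{XW} X=W+\chi\left(\e\e^TD+D\e\e^T\right)+O_\prec(N^{-1/2}).\ee

\begin{lemma}\label{rows}
The matrices $H$, $W$, $H_t$ and $X$ are decoupled.
\end{lemma}

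\begin{proof}
In (\ref{block}) write $x=\xi/\|\xi\|$, where $\xi$ is a Gaussian vector over $\FF$ with $\E|\xi_j|^2=1$ and $\|\xi\|$ is independent of everything else. The off-diagonal entries in the first column of $H$ are
\be \sqrt{\beta/(2N)}\,\big(\rho\, Q(\xi_j)-\chi\big),\qquad \rho=\frac{N(1-u^2)}{s^2\|\xi\|^2}=1+O_\prec(N^{-1/2}).\ee
Let $h$ be the vector obtained by setting $\rho=1$. This changes the column by $O_\prec(N^{-1/2})$ in norm. Since $Q(\xi_j)$ has mean $\chi$ and variance $2/\beta$, the vector $h$ is as required.

Now take an independent uniform unit vector $x'$. Choose a unitary $R=R(x,x')$ that maps $x$ to $x'$ and fixes the vectors orthogonal to both. Put $U_0'=RU_0R^*$. Given $(x,x')$, the law of $U_0'$ depends only on $x'$. Hence $U_0'$ is independent of $x$, and also of $h$.

With overwhelming probability $|x^*x'|\le1/2$. Then $R-I$ is a sum of four terms $vcw^*$, with $v,w\in\{x,x'\}$ and bounded $c\in\FF$. Therefore the minor $U_1=U_0-uxx^*$ differs from $U_0'$ by a bounded number of such terms, now with $v,w\in\{x,x',U_0x'\}$. All three vectors have entries $O_\prec(N^{-1/2})$, because $x'$ is independent of $U_0$.

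Apply the identity $Q(p)-Q(q)=\re\big(\overline{(p+q)}\,\tau(p-q)\big)$ to each entry, and expand in real components. This writes $Q(U_1)-Q(U_0')$ as a bounded linear combination of matrices ${\rm diag}(v')\,K\,{\rm diag}(w')$. Here $v',w'$ are real components of $v,w$, and $K$ is a real component of $U_1+U_0'$, so that $\|K\|\le2$. Hence
\be \|Q(U_1)-Q(U_0')\|\prec N^{-1}.\ee
We define $\hat H$ by replacing $Q(U_1)$ with $Q(U_0')$ in the minor of $H$. This proves the claim for $H$.

For $W$ and $H_t$, delete or truncate the diagonal of $\hat H$. For $X$, use (\ref{XW}). The extra term has entries $\chi(d_i+d_j)/N$, so its first row has norm $O_\prec(N^{-1/2})$. In its minor we may replace $d_j$ by $\hat H_{jj}$ at the same cost.
\end{proof}

\subsection{The resolvent}

\begin{lemma}\label{res}
Let $Y$ be decoupled and fix $\epsilon>0$. Put $G=(Y-z)^{-1}$, $m=N^{-1}\tr G$ and $\omega=z+m$.

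(a) Simultaneously for all $i\neq j$ and all $|z|\le N$ with $\eta=\im z\ge N^{-1/2+\epsilon}$,
\be\label{law} G_{ii}-\frac1{Y_{ii}-\omega}\prec\frac1{\sqrt N\eta}\,\im\frac1{Y_{ii}-\omega},\qquad G_{ij}\prec\frac1{\sqrt N\eta^2}.\ee

(b) Simultaneously for all $i,j$ and all real $z\in[\lambda_{\max}(Y)+\epsilon,N]$, we have $\omega-Y_{ii}\ge\epsilon/3$ with overwhelming probability, and
\be G_{ij}=\frac{\delta_{ij}}{Y_{ii}-\omega}+O_\prec(N^{-1/2}),\qquad (G^2)_{ii}=\frac{\omega'(z)}{(Y_{ii}-\omega)^2}+O_\prec(N^{-1/2}).\ee
\end{lemma}

\begin{proof}
By permutation invariance we may take $i=1$. Let $\tilde G$ and $\hat G$ be the resolvents of $\tilde Y$ and $\hat Y$, and put $\hat m=N^{-1}\tr\hat G$. Schur's formulas read
\be\label{schur} 1/\tilde G_{11}=Y_{11}-z-h^T\hat Gh,\qquad \tilde G_{1j}=-\tilde G_{11}(\hat Gh)_j.\ee
We apply (\ref{LD}) conditionally on $\hat Y$. A polynomially fine grid makes these bounds simultaneous in $z$.

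(a) Put $\nu=1/(\sqrt N\eta)\le N^{-\epsilon}$. The resolvent identity and $\|Ge_j\|^2=\im G_{jj}/\eta$ give
\be\label{GG} G_{jj}-\tilde G_{jj}\prec\nu\,(\im G_{jj}\,\im\tilde G_{jj})^{1/2}.\ee
In particular the two imaginary parts are comparable. By interlacing, $N^{-1}\tr\tilde G-\hat m=O(1/(N\eta))=O(\nu^2\eta)$. Thus $m-\hat m\prec\nu\im\omega$. By (\ref{LD}),
\be h^T\hat Gh-\hat m\prec\nu\,(\eta\im\hat m)^{1/2}\prec\nu\im\omega.\ee
So $1/\tilde G_{11}=Y_{11}-\omega+O_\prec(\nu\im\omega)$. We invert this using $|Y_{11}-\omega|\ge\im\omega$, and apply (\ref{GG}) once more. This gives the first bound. The second follows from (\ref{schur}), (\ref{LD}) and $\|G-\tilde G\|\prec N^{-1/2}\eta^{-2}$.

(b) With overwhelming probability all three resolvents are negative definite, with norm at most $2/\epsilon$. The same steps then have errors $O_\prec(N^{-1/2})$. The bound on $\omega-Y_{11}$ follows from $-1/\tilde G_{11}\ge\epsilon/2$. For the last formula use $(\tilde G^2)_{11}=\tilde G_{11}^2(1+h^T\hat G^2h)$ and $\omega'=1+N^{-1}\tr G^2$.
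\end{proof}

\section{Extended Modes}

In this Section we apply Lemma \ref{res}(a) to $Y=H$.

\begin{proof}[Proof of Theorem \ref{density}]
Fix $z$ with $\im z>1$ and average (\ref{law}) over $i$. By Lemma \ref{diag} and the law of large numbers,
\be m=\int\frac{1}{\kappa_\infty x-z-m}\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx+o(1)\ee
in probability. Without the error term, this is Pastur's equation \cite{pastur} for the Stieltjes transform of the stated free convolution. Its right side is a strict contraction of the half-plane $\im m\ge0$. Hence $m$ converges to the solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{extended}]
We may assume $y^2+\delta\le1/2$. Put $\eta=N^{-1/2+\delta/2}$. Suppose that an eigenvector with eigenvalue $E$ has $v_i^2>N^{y^2-1/2+\delta}$. Take $z=E+{\rm i}\eta$, which is allowed because $\|H\|=O(\sqrt N)$. By the spectral theorem and (\ref{law}), $v_i^2\le\eta\im G_{ii}\le2\eta/|d_i-\omega|$. Therefore
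\be\label{near} |d_i-\omega|\le r:=2N^{-y^2-\delta/2}.\ee
Next, average the imaginary part of (\ref{law}) and use $\im m\le\im\omega$. This gives
\be\label{ATA} \frac1N\sum_j\frac1{|d_j-\omega|^2}\le1+o(1).\ee
Together, (\ref{near}) and (\ref{ATA}) are a form of the stability condition of Abou-Chacra, Thouless and Anderson \cite{ATA}. We claim that they force
\be\label{big} |d_i|\ge\max(1,y\theta)-o(1).\ee

Suppose first that $y\theta_\infty\le1$. Then $\kappa\to0$, so all but $o(N)$ of the $d_j$ are $o(1)$. Now (\ref{ATA}) gives $|\omega|\ge1-o(1)$, and (\ref{big}) follows.

Suppose next that $y\theta_\infty>1$. On $[-y\theta,y\theta]$ the density of $\kappa g_j$ is at least $cN^{-y^2}$. Also $r\ge N^{-1/2+\delta/2}$ and $rN^{1-y^2}\ge N^{\delta}$. By Chernoff's bound and Lemma \ref{diag}, with high probability every subinterval of length $r$ contains at least $crN^{1-y^2}$ of the $d_j$. If $|d_i|\le y\theta$, choose such a subinterval containing $d_i$. Its points contribute at least $cN^{-y^2}/(4r)=cN^{\delta/2}/8$ to (\ref{ATA}), which is impossible. This proves (\ref{big}).

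By (\ref{law}) and (\ref{ATA}), $m=N^{-1}\sum_j(d_j-\omega)^{-1}+o(1)$. By (\ref{big}) and Lemma \ref{diag}, all but $o(N)$ of the $d_j$ are $o(|\omega|)$. The remaining terms contribute $o(1)$, by (\ref{ATA}) and the Cauchy--Schwarz inequality. So $m=-1/\omega+o(1)$, and
\be E=\re(\omega-m)=d_i+1/d_i+o(1).\ee
Hence $|E|\ge F(y\theta)-o(1)$. The events and error terms used here do not depend on the eigenvector, so the first assertion follows.

With high probability $\max_j|g_j|\le\ell$, and so
\be\label{maxd} \max_j|d_j|\le\theta+o(1).\ee
If $\limsup\theta<1$, no state satisfies (\ref{big}). Taking $y$ and $\delta$ small gives the second assertion.
\end{proof}

\section{The Edge of the Spectrum}

Lemma \ref{res} does not exclude a few outliers with extended eigenvectors. Such outliers would destroy the correspondence between $E_k$ and $i_k$. In this Section we exclude them, first for $X$ and then for $H_t$.

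\subsection{Two preliminary bounds}

Let $\mathcal L$ be the class of $1$-Lipschitz functions $\psi:\mathbb R\to[-1,1]$, and write $\bar\psi=\int\psi\,d\rsc$. Let $Z$ be the matrix over $\FF$ with entries $Z_{ji}=\overline{B_{ij}}\,\tau(B_{ij})$.

\begin{lemma}\label{flat}
(a) With overwhelming probability, $|\psi(X)_{ij}-\delta_{ij}\bar\psi|\le N^{-1/11}$ for all $i,j$ and all $\psi\in\mathcal L$.

(b) $\|Z\Pi\|\prec N^{-1/4}$.
\end{lemma}

\begin{proof}
(a) Apply (\ref{law}) to $X$, with $\eta=N^{-1/10}$ and $|\re z|\le3$. Since $X_{ii}\prec N^{-1/2}$, we get $G_{ij}=-\delta_{ij}/(z+m)+O_\prec(N^{-3/10})$. So $m=-1/(z+m)+r$ with $r\prec N^{-3/10}$. The number $m-r$ has positive imaginary part and solves the semicircle equation at $z+r$. It therefore equals $m_{\rm sc}(z+r)$, where $m_{\rm sc}$ is the Stieltjes transform of $\rsc$. As $|m_{\rm sc}'|\le C/\eta$,
\be G_{ij}=\delta_{ij}m_{\rm sc}(z)+O_\prec(N^{-1/5}).\ee

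Let $w$ be a unit vector with at most two non-zero entries. Convolve both $\rsc$ and the spectral measure of $X$ at $w$ with the Cauchy law of width $\eta$. The two densities differ by $O(\eta)$ on $[-3,3]$, and the first measure has mass $O(\eta)$ outside this interval. So their total variation distance is $O(\eta)$. The convolution changes the integral of $\psi\in\mathcal L$ by $O(\eta\log N)$. The claim follows by polarization.

(b) The columns of $W$ have norm $O_\prec(1)$. By Lemma \ref{rows} and (\ref{LD}), for $j\ne1$,
\be (W^2)_{1j}=(\hat Wh)_j+O_\prec(N^{-1/2})\prec N^{-1/2}.\ee
Summing along the rows of $W^2$ gives $\|W\|\prec N^{1/4}$, that is, $\|\sigma W\|\prec N^{-1/4}$. In an even block $Z=Q(B)=\sigma W+s^2(\e\e^T-I/N)$, and we are done.

In the odd block $Z_{ji}=(\overline{B_{ij}}\,\qi B_{ij})\qi^{-1}$, and the factor in brackets is purely imaginary. So it suffices to bound the real matrices $Z^{\mathbf n}_{ij}=\re(\overline{B_{ij}}\,\qi B_{ij}\bar{\mathbf n})$ for $\mathbf n=\qi,\mathbf j,\mathbf k$. Choose a unit quaternion $p$ with $p\qi\bar p=\mathbf n$. Then $Z^{\mathbf n}_{ij}=Q(B_{ij}p)$.

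For a set $S$ of states, conjugate $U$ by the diagonal matrix equal to $1$ on $S$ and to $p$ elsewhere. This preserves the law of $U$. It shows that the $S\times S^c$ block of $Z^{\mathbf n}$ has the same law as that of $\sigma W$. Since $Z^{\mathbf n}$ has zero diagonal, it is four times the average of these blocks over all $S$. Minkowski's inequality now bounds each $L^q$ norm of $\|Z^{\mathbf n}\|$ by four times that of $\|\sigma W\|$.
\end{proof}

\subsection{The Laplace--Beltrami operator}

Give the Hermitian matrices over $\FF$ the inner product $\langle Y,Y'\rangle=\re\tr YY'$. The induced metric on $\G$ is invariant, so its normalized volume is our probability measure. Let $\nabla$ and $\Delta$ be its gradient and Laplacian. The tangent space at $U$ consists of the matrices that anticommute with $U$, and the projection onto it is $Y\mapsto(Y-UYU)/2$.

The matrix $\Delta U$ is traceless and commutes with the stabilizer of $U$, so it is a multiple of $U-\alpha I$. Applying $\Delta$ to $\langle U,U\rangle=N$ gives $\langle U,\Delta U\rangle=-\dim\G=-\beta ab$. Since $\langle U,U-\alpha I\rangle=4ab/N$, we obtain
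\be \Delta U=-\frac{\beta N}4(U-\alpha I).\ee

Let $i\ne j$, and let $u_q$ be one of the $\beta$ real components of $U_{ij}$. The projection formula gives
\be |\nabla u_q|^2=\tfrac14\left(1-U_{ii}U_{jj}+|U_{ij}|^2-2u_q^2\right).\ee
Now $Q(U_{ij})=\sum_q\pm u_q^2$, and the signs add up to $\beta\chi$. Hence
\be \Delta Q(U_{ij})=-\tfrac12(\beta N+2-\beta\chi)\,Q(U_{ij})+\tfrac12\beta\chi\,(1-U_{ii}U_{jj}).\ee
Put $\mathbf u=(U_{11},\dots,U_{NN})^T$. The matrix with off-diagonal entries $1-U_{ii}U_{jj}$ and zero diagonal is $N\e\e^T-\mathbf u\mathbf u^T-{\rm diag}(1-U_{ii}^2)$. When $\chi=1$ we have $\Pi\e=0$ and $\|\Pi\mathbf u\|\prec1$. Also $\|X\|=O(\sqrt N)$ always. Therefore
\be\label{drift} \frac2{\beta N}\Delta X=-X+O_\prec(N^{-1/2}).\ee

So $X$ is almost an eigenfunction of $\Delta$. For scalar eigenfunctions, Stein's method controls the distribution through the squared gradient \cite{meckes}. We use a matrix version of this idea. For fixed vectors $v,w$ in the range of $\Pi$, let
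\be \Gamma(v,w)=\frac2{\beta N}\,|\nabla(v^TXw)|^2.\ee
Let $w_l$ be an orthonormal eigenbasis of $X$ on the range of $\Pi$, with eigenvalues $\mu_l$. Eigenvectors are substituted in $\Gamma$ after the differentiation.

\begin{lemma}\label{gamma}
Fix $y>2$. With overwhelming probability, for all $\psi\in\mathcal L$ and all $k$ with $|\mu_k|\ge y$,
\be \sum_l\psi(\mu_l)\,\Gamma(w_k,w_l)=\bar\psi+O(N^{-1/30}).\ee
\end{lemma}

\begin{proof}
Write $v=w_k$, $D_v={\rm diag}(v)$, $\tilde B=\tau(B)$ and $A=\psi(X)\Pi$. By Lemma \ref{flat}(a), $A_{ij}=\delta_{ij}\bar\psi+O(N^{-1/11})$. The same lemma, applied to a non-negative function that vanishes on $[-2,2]$ and is a positive constant for $|x|\geq y$, gives $\|v\|_\infty=O(N^{-1/22})$.

The gradient of $v^TXw$ is the tangential part of $\sigma^{-1}(L+L^*)$, where $L=D_v\tilde BD_w$. Hence
\be s^4\,\Gamma(v,w)=\re\tr\left(LL^*+L^2-LULU-LUL^*U\right).\ee
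For any matrix $K$ we have $\sum_l\psi(\mu_l)D_{w_l}KD_{w_l}=A\circ K$, the entrywise product. We sum the four terms separately.

The first term gives
\be \sum_{i,j}v_i^2|B_{ij}|^2A_{jj}=s^2\bar\psi+O(N^{-1/11}),\ee
because $\sum_j|B_{ij}|^2=1-U_{ii}^2$.

The second and third terms give $\re\tr K(A\circ K)$, with $K=D_v\tilde B$ and $K=UD_v\tilde B$ respectively. In both cases $\|K\|_\HS\le1$, so the modulus is at most
\be \max_{i\ne j}|A_{ij}|+\sum_j|K_{jj}|^2.\ee
In the first case $K_{jj}=0$, and in the second $K_{jj}=(Zv)_j$. By Lemma \ref{flat}, both terms are $O(N^{-1/11})$.

The last term gives $\re\tr\big(\tilde B(A\circ U)\tilde BP\big)$, where $P=D_vUD_v$. We have $\|\tilde B\|\le2$ and $\|P\|_\HS\le\|v\|_\infty$. By Cauchy--Schwarz, $|\re\tr KP|\le\|K\|$ for every $K$. The diagonal part of $A\circ U$ is $\alpha\bar\psi I+O(N^{-1/11})$. Its off-diagonal part satisfies $\|A\circ B\|_\HS\prec1$, and so contributes $O_\prec(N^{-1/22})$. From $(U-\alpha I)^2=s^2I-2\alpha(U-\alpha I)$ we get
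\be \tilde B^2=s^2I-2\alpha\tilde B+O_\prec(N^{-1/2}).\ee
Finally, $\tr P=\alpha+O_\prec(N^{-1/2})$ and $\re\tr\tilde BP=\re\,v^TZv\prec N^{-1/4}$. So the last term is $\alpha^2s^2\bar\psi+O(N^{-1/30})$. Since $s^2-\alpha^2s^2=s^4$, the lemma follows.
\end{proof}

\subsection{Absence of outliers}

For $x\ge2$, let
\be \phi(x)=\int\frac{\rsc(dx')}{x-x'}=\frac{x-\sqrt{x^2-4}}2.\ee
This function is decreasing, and $\phi(F(t))=1/t$ for $t\ge1$.

\begin{proposition}\label{norm}
For each $\epsilon>0$, $\|X\|\le2+\epsilon$ with overwhelming probability.
\end{proposition}

\begin{proof}
Let $\mathcal N(y)$ be the number of eigenvalues of $X$ above $y$. Fix $2<y<y'$. Choose a smooth non-decreasing $f$ equal to $0$ on $(-\infty,y]$ and to $1$ on $[y',\infty)$. Its divided difference $f[x,x']=(f(x)-f(x'))/(x-x')$ is non-negative, bounded and Lipschitz. Integration by parts on $\G$ and the formula for the derivative of $f(X)$ give
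\be\label{ibp} -\frac2{\beta N}\,\E\tr\big(f(X)\Delta X\big)=\E\sum_{k,l}f[\mu_k,\mu_l]\,\Gamma(w_k,w_l).\ee

The terms on the right are non-negative and symmetric in $k,l$. They vanish unless one of $\mu_k,\mu_l$ exceeds $y$. We apply Lemma \ref{gamma} to a fixed multiple of $f[\mu_k,\cdot\,]$. With overwhelming probability, the sum is then at most
\be 2\sum_{\mu_k>y}\sum_lf[\mu_k,\mu_l]\,\Gamma(w_k,w_l)=2\sum_kf(\mu_k)\phi(\mu_k)+O(N^{-1/30})\,\mathcal N(y).\ee
By (\ref{drift}), the integrand on the left of (\ref{ibp}) is $\sum_k\mu_kf(\mu_k)$, with an error of the same form. Both integrands are always bounded by a power of $N$. Since $x-2\phi(x)=\sqrt{x^2-4}$, we find, for every $p$,
\be \E\,\mathcal N(y')\le CN^{-1/30}\,\E\,\mathcal N(y)+O(N^{-p}).\ee

Start from $\mathcal N\le N$ and iterate along a finite increasing sequence of levels in $(2,2+\epsilon)$. This gives $\E\,\mathcal N(2+\epsilon)=O(N^{-p})$ for every $p$. The same argument applies to $-X$.
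\end{proof}

\begin{proposition}\label{trunc}
Let $0\le t\le\theta$ be deterministic. With high probability, $\lambda_{\max}(H_t)\le F(t)+o(1+\theta)$.
\end{proposition}

\begin{proof}
By (\ref{XW}) and Lemma \ref{diag}, $\|W-X\|\le2\kappa+o(1)$. If $\theta\to\infty$, it is enough to note that $\lambda_{\max}(H_t)\le t+\|W\|\le t+O(1)$.

Suppose now that $\theta$ is bounded, so that $\kappa\to0$. We may assume $t\to t_\infty$. Fix $\epsilon>0$, and let $P$ be the coordinate projection onto the states with $d_j>\epsilon$. By Lemma \ref{diag} there is $c_0>0$ such that, with high probability, $P$ has rank at most $N^{1-c_0}$ and
\be H_t\le X+tP+2\epsilon I.\ee
Put $E=F(t_\infty)+\epsilon$, so that $t_\infty\phi(E)<1$. Let $\psi$ be a bounded Lipschitz function equal to $(E-x)^{-1}$ for $x\le2+\epsilon/2$. We claim that, with high probability,
\be\label{sparse} w^T\psi(X)w=\phi(E)+o(1)\ee
uniformly over unit vectors $w$ with at most $N^{1-c_0}$ non-zero entries. Together with Proposition \ref{norm}, this gives $t\|P(E-X)^{-1}P\|<1$. Hence $X+tP<E$, and the proposition follows because $\epsilon$ is arbitrary.

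By permutation invariance, $\E\psi(X)=pI+p'\e\e^T$ with $p$ and $p'$ bounded. Lemma \ref{flat}(a) gives $p=\phi(E)+o(1)$, and $(w^T\e)^2\le N^{-c_0}$. So (\ref{sparse}) holds in expectation.

The set where $\max|B_{ij}|\le N^{-1/2+c_0/8}$ has overwhelming probability. On it, the maps $U\mapsto X$ and $U\mapsto\psi(X)$ are $CN^{c_0/8}$-Lipschitz for $\|\cdot\|_\HS$. Extend $w^T\psi(X)w$ from this set to a bounded function on $\G$ with the same Lipschitz constant. This changes its mean by $o(1)$. By (\ref{conc}), the extension deviates from its mean by more than $N^{-c_0/8}$ with probability at most $2\exp(-cN^{1-c_0/2})$. The vectors $w$ have a $1/N$-net of size $\exp(CN^{1-c_0}\log N)$, so a union bound proves (\ref{sparse}).
\end{proof}

\section{Localized Modes}

In this Section we prove Theorem \ref{localized}, and then deduce Theorem \ref{edge} and Corollary \ref{count}. All estimates hold with high probability. We treat the largest diagonal entries as a perturbation of $H_t$. The values $x+1/x$ and $1-x^{-2}$ are familiar from perturbations of fixed rank \cite{BGN}. Here the rank may be almost $\sqrt N$.

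\subsection{The largest holding probabilities}

The hypothesis on $k$ implies $\gamma\ge\delta$. Define
\be t=\theta\sqrt{1-\gamma+\delta/2},\qquad n=N^{\gamma-\delta/2},\qquad S=\{j:d_j>t\}.\ee
Then $\theta/\sqrt2\le t\le\theta$, $t\ge1+c$ and $\theta_k\ge t+c\theta$. By Lemma \ref{diag} and the Gaussian tail estimate,
\be |S|\le n\le N^{1/2-\delta/2},\qquad d_{i_k}=(1+o(1))\theta_k.\ee

Let $g_{(1)}>g_{(2)}>\cdots$ be the ordered $g_j$, so that $d_{i_j}=\kappa g_{(j)}+O_\prec(N^{-1/2})$. Put $\Psi(x)=-\log\mathbb P(g_1>x)$. By R\'enyi's representation of order statistics \cite{renyi}, the variables
\be\label{renyi} \xi_j=j\left(\Psi(g_{(j)})-\Psi(g_{(j+1)})\right)\ee
are independent exponentials of mean $1$. The derivative $\Psi'(x)$ is increasing and asymptotic to $x$. Hence $g_{(j)}-g_{(j+1)}\ge\xi_j/(2\ell n)$ for all $j\le n$.

By the strong law of large numbers, with high probability every average of consecutive $\xi_j$ that starts at $k$, or ends at $k-1$, exceeds $1/\ell$. Since $\kappa\ge1/\ell$, we conclude that
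\be\label{gaps} |d_{i_j}-d_{i_k}|\ge|j-k|\,N^{-1/2+\delta/3}\qquad\text{for all }j\le n.\ee

\subsection{Eigenvalues}

Choose $c_1>0$, depending only on $\delta$, such that $F(\theta_k)\ge F(t)+2c_1\theta$. Let $E$ range over the interval $J=[F(t)+c_1\theta,\,3\theta]$. By Proposition \ref{trunc}, Lemma \ref{res}(b) applies to $Y=H_t$ on $J$. Write $R=(E-H_t)^{-1}$, $\omega=E-N^{-1}\tr R$ and $d_j^t=\min(d_j,t)$. Since $S$ is not empty, $\omega\ge t+c$. Averaging the diagonal of $R$ gives
\be\label{Eom} E=\omega+\frac1N\sum_j\frac1{\omega-d_j^t}+O_\prec(N^{-1/2}).\ee

The first four empirical moments of the $d_j^t$ are $0,\kappa^2,0,3\kappa^4$, up to $O_\prec(N^{-1/2})$. We expand $(\omega-d)^{-1}$ in powers of $d$, with remainder $d^4/(\omega^4(\omega-d))$, and use $\kappa/\omega=O(1/\ell)$. This gives
\be\label{expand} E=\omega+\frac1\omega+\frac{\kappa^2}{\omega^3}+O(\ell^{-4}).\ee
Averaging the diagonal of $R^2$ gives $\omega'-1=\omega'N^{-1}\sum_j(\omega-d_j^t)^{-2}+o(1)$. The terms of this sum are bounded, and all but $o(N)$ of the $d_j^t$ are $o(\omega)$. Hence
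\be\label{deriv} 1/\omega'(E)=1-\omega^{-2}+o(1).\ee
The function $\omega(E)$ is increasing. By (\ref{expand}), its range on $J$ contains an interval of fixed length centered at $d_{i_k}$.

Now $H=H_t+\Lambda$, where $\Lambda=(D-t)_+$ is supported on $S$. The matrices $E-H$ and $E-H_t$ have the same positive definite block on $S^c$. The Schur complement of this block in $E-H$ is
\be K(E)=(R_{SS})^{-1}-\Lambda_{SS}.\ee
The number of eigenvalues of $H$ above $E$ equals the number of negative eigenvalues of $K(E)$.

The entries of $R_{SS}-(\omega-t)^{-1}I$ are $O_\prec(N^{-1/2})$. Also $|S|\le N^{1/2-\delta/2}$ and $\omega\le3\theta$. So a Neumann series gives
\be K(E)=\omega-D_{SS}+\mathcal R,\qquad \max_{i,j}|\mathcal R_{ij}|\le\zeta:=N^{-1/2+\delta/6}.\ee
For $0\le\lambda\le1$, any null vector $w$ of $\omega-D_{SS}+\lambda\mathcal R$ satisfies
\be\label{null} |\omega-d_j|\,|w_j|\le\zeta\|w\|_1.\ee
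If $|\omega-d_{i_k}|\le2\zeta$, then (\ref{gaps}) gives
\be\label{harm} \sum_{j\in S\setminus\{i_k\}}\frac{\zeta}{|\omega-d_j|}\le CN^{-\delta/6}\log N.\ee

At $\omega=d_{i_k}\pm2\zeta$, these two bounds give $\|w\|_1\le(1/2+o(1))\|w\|_1$. So no eigenvalue crosses zero as $\lambda$ goes from $0$ to $1$. Thus $K$ is invertible at these two points, with $k-1$ negative eigenvalues for the upper sign and $k$ for the lower sign. It follows that $E_k$ is simple, lies in $J$, and satisfies
\be\label{match} |\omega(E_k)-d_{i_k}|\le2\zeta.\ee
By (\ref{expand}), $E_k=(1+o(1))F(\theta_k)$.

\subsection{Eigenvectors}

Let $v$ be the eigenvector for $E_k$. Its restriction to $S$ is a null vector of $K(E_k)$. By (\ref{null}) and (\ref{harm}), $\sum_{j\in S\setminus\{i_k\}}|v_j|\le N^{-\delta/7}$. The eigenvalue equation reads $v=R\Lambda v$. Hence, in Euclidean norm,
\be v=(d_{i_k}-t)\,v_{i_k}\,Re_{i_k}+O(N^{-\delta/8}).\ee
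The off-diagonal entries of $R$ are $O_\prec(N^{-1/2})$, which gives the bound on $v_j$ for $j\ne i_k$. Taking squared norms and using Lemma \ref{res}(b) and (\ref{match}), we find $1=v_{i_k}^2\,\omega'(E_k)+o(1)$. With (\ref{deriv}), this proves part (a).

\subsection{Statistics}

For (b), run the argument above with $\delta/2$ in place of $\delta$, so that it covers the indices $k,\dots,k+p+1$ with the same function $\omega$. By (\ref{match}), (\ref{deriv}) and (\ref{renyi}),
\be E_j-E_{j+1}=(1+o(1))(1-\theta_k^{-2})\frac{\kappa^2}{j\,\theta_k}\,\xi_j+O(\zeta).\ee
Since $\zeta j\theta_k/\kappa^2\to0$, this proves (b).

For (c), write
\be g_{(j)}=\ell+\ell^{-1}\left(\Xi_j-\tfrac12\log(4\pi\log N)\right).\ee
It is classical that $(\Xi_1,\dots,\Xi_p)$ converges in law to the $p$ largest points of the Poisson process of intensity $e^{-x}dx$ \cite{LLR}. We insert $\omega(E_j)=\kappa g_{(j)}+O(\zeta)$ in (\ref{expand}) and obtain
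\be E_j=\theta+\frac1\theta+\frac1{\theta\ell^2}+\frac{\theta-\theta^{-1}}{\ell^2}\left(\Xi_j-\tfrac12\log(4\pi\log N)+o(1)\right).\ee
This is (c).

For (d), equations (\ref{Eom}) and (\ref{match}) give, in each block,
\be E_k=d_{i_k}+\frac1N\sum_j\frac1{d_{i_k}-d_j^t}+O(\zeta).\ee
The denominators are bounded below. The diagonals of $H$ in the two blocks differ only by the constant $s^2/(N\sigma)=O(N^{-1/2})$. This proves (d).

Every step applies equally to $-H$, with $-g_j$ and $-X$ in place of $g_j$ and $X$. The proof of Theorem \ref{localized} is complete. \qed

\begin{proof}[Proof of Theorem \ref{edge}]
By (\ref{maxd}), $H\le H_\theta+o(1)$, so Proposition \ref{trunc} gives the upper bound on $E_1$. If $\theta_\infty>1$, the lower bound is Theorem \ref{localized}(a) with $k=1$. If $\theta_\infty\le1$, then $\kappa\to0$ and Theorem \ref{density} gives $E_1\ge2-o(1)$. The same reasoning applies to $-H$.
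\end{proof}

\begin{proof}[Proof of Corollary \ref{count}]
The case $\limsup\theta<1$ is contained in Theorem \ref{extended}. Suppose $\liminf\theta>1$.

If an eigenvector has $|v_i|\ge1/\log N$, then (\ref{big}) holds for each fixed $y<1/\sqrt2$. By Lemma \ref{diag}, at most $N^{1-\max(y,1/\theta)^2+o(1)}$ states satisfy (\ref{big}). By orthonormality, each of them carries at most $\log^2N$ such vectors. Letting $y\to1/\sqrt2$ gives the upper bound.

Theorem \ref{localized}(a) holds for every deterministic sequence $k\le N^{\gamma-\delta}$. So the probability that the $k$th eigenvector is not counted tends to zero, uniformly in this range. By Markov's inequality, at least half of these eigenvectors are counted with high probability. Letting $\delta\to0$ gives the lower bound.
\end{proof}

\section{Conclusions}

We have found where the relaxation modes of the chiral stochastic ensembles live, for $|\alpha|$ bounded away from $1$. For fixed $\alpha\ne0$ the holding probabilities fluctuate on the same scale as the eigenvalues, and they act as a Gaussian random potential. This explains the densities seen in \cite{ON}. It also produces $N^{1/2+o(1)}$ localized modes, the slowest of which sits on the state that is hardest to leave.

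The limiting density does not detect the onset of localization. It is the semicircle whenever $\alpha\to0$, but localized modes with Poisson statistics appear as soon as $8\alpha^2\log N$ exceeds $1$ by a fixed amount.

Several points remain open. Our bound on extended eigenvectors is a negative power of $N$, but we do not expect the exponent to be optimal. We have not studied the local eigenvalue statistics in the extended phase, nor the critical windows around $\theta=1$ and around the mobility edge. Finally, our estimates do not cover $b=o(N)$. There, comparing the size of one entry with the level spacing suggests $N^{1+o(1)}/\sqrt b$ localized modes, which we leave as a conjecture.

\end{document}
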